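# Conservative Policy Iteration: How Small Must the Steps Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov Decision Processes with $A$ actions in which the greedy step of Policy Iteration is available only up to an average error $\epsilon$. Conservative Policy Iteration (CPI) requires only that an optimal policy be covered. Under this assumption, its best known analyses use steps of order $\epsilon$ and order $1/\epsilon$ iterations. We ask whether such small steps are necessary. For a fixed discount factor, and without changing the update, we obtain three results.

1. The loss caused by a stepsize $\alpha$ is of order $\min\{\alpha,A\alpha^2\}$. After $K$ iterations the optimization error of CPI is $O(\min\{1/K,A/K^2\})$, so order $\sqrt{A/\epsilon}$ iterations suffice.
2. This rate is optimal in $K$ and $A$ among all rules for mixing the greedy policies, including exact line search.
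3. Scherrer (2014) conjectured that CPI with a small fixed step is as good as CPI. This holds for a randomly chosen iterate. The last iterate loses a factor $\log\log\frac1\epsilon$, and no reduction of the step removes it.

## 1. Introduction

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov Decision Process (MDP) with a finite or countable state space, $A=|\mathcal A|\ge2$ actions, rewards $r:\mathcal S\to[0,1]$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. To a stationary, possibly stochastic, policy $\pi$ with transition matrix $P_\pi$ we associate

$$G_\pi=(I-\gamma P_\pi)^{-1},\qquad v_\pi=G_\pi r,\qquad T_\pi v=r+\gamma P_\pi v,\qquad d_{\pi,\nu}=\tfrac1H\,\nu G_\pi .$$

Let $Tv=\max_\pi T_\pi v$, and fix an optimal policy $\pi_*$ with value $v_*$. Distributions are row vectors, and inequalities are componentwise. The *loss* of $\pi$ is $\mu(v_*-v_\pi)$, where $\mu$ is the initial distribution of interest. It may differ from the distribution $\nu$ available to the algorithm.

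We work in the model of Scherrer (2014). Given a distribution $\rho$ and a function $v$, an approximate greedy operator $\mathcal G_\epsilon(\rho,v)$ returns some policy $\pi'$ with

$$\rho\,(Tv-T_{\pi'}v)\le\epsilon. \tag{1}$$

Nothing else is assumed. Even when $\epsilon=0$, the policy $\pi'$ is arbitrary outside the support of $\rho$. Our upper bounds allow $\pi'$ to be stochastic, and our lower bounds use deterministic $\pi'$.

In Scherrer's comparison, CPI has the best concentrability constant but needs many iterations, because its steps are small. His experiments nevertheless work well with the fixed step $0.1$, on problems with at most ten actions. The number of actions appears in none of his bounds. We show that it determines how small the steps must be.

Section 2 describes the algorithms and earlier results. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the appendices.

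## 2. Algorithms

**CPI.** Starting from a policy $\pi_0$, the scheme of Kakade and Langford (2002) iterates

$$\pi'_k\leftarrow\mathcal G_\epsilon(d_{\pi_{k-1},\nu},v_{\pi_{k-1}}),\qquad \pi_k\leftarrow(1-\alpha_k)\pi_{k-1}+\alpha_k\pi'_k, \tag{2}$$

with $\alpha_k\in[0,1]$. With their adaptive steps and stopping test, it needs $O(1/\epsilon^2)$ iterations.

The update is a Frank–Wolfe step (Scherrer and Geist, 2014; Bhandari and Russo, 2021). If $\pi'_k$ is exactly greedy in *every* state, it converges geometrically (Bhandari and Russo, 2021). Under (1), the best rate we know of is $O(1/K)$, obtained by Sherman, Koren and Mansour (2025) for $\mu=\nu$ with steps of order $1/k$. Their result also holds under a gradient dominance condition weaker than the assumptions made here. Geometric rates for approximate natural policy gradient (Yuan et al., 2023) use a regression oracle and additional coverage of the iterates.

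**CPI($\alpha$).** This is (2) with $\alpha_k=\alpha$ and no stopping test. Scherrer (2013; 2014) bounded its loss with a constant $C^{(1,0)}$ that requires *all* policies to be covered. He conjectured that for small $\alpha$ it matches CPI. Agarwal, Bullins and Singh (2023) analyze a variance-reduced variant with a fixed step proportional to the target accuracy.

**CPI$_\downarrow(L)$.** This is (2) with $\alpha_k=9L/(k+9L)$, for a parameter $L\ge H$.

**Mixing schemes.** For the lower bound we consider a wider class. Put $\pi'_0=\pi_0$. The $k$-th call of a mixing scheme is $\pi'_k\leftarrow\mathcal G_\epsilon(d_{\pi,\nu},v_\pi)$, where $\pi$ is any convex combination of $\pi'_0,\dots,\pi'_{k-1}$. After $K$ calls, the scheme outputs any convex combination of $\pi'_0,\dots,\pi'_K$.

The weights do not depend on the state, but they may be chosen with full knowledge of the MDP. The class contains the algorithms above, the line-search variant CPI+ of Scherrer (2014), and methods that re-optimize all the weights at each iteration.

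| Algorithm | Performance bound | Iterations and memory | Reference |
|---|---|---|---|
| CPI | $C_{\pi_*}\epsilon$ | $1/\epsilon^2$ | Kakade and Langford (2002) |
| CPI($\alpha$) | $C^{(1,0)}\epsilon\log\frac1\epsilon$ | $\frac1\alpha\log\frac1\epsilon$ | Scherrer (2014) |
| CPI, $\alpha_k\asymp1/k$, $\mu=\nu$ | $C_{\pi_*}\epsilon$ | $1/\epsilon$ | Sherman et al. (2025) |
| CPI($1/K_\epsilon$), random iterate | $C_{\pi_*}\epsilon$ | $K_\epsilon\log\frac1\epsilon$ | Theorem 2 |
| CPI($1/K_\epsilon$), last iterate | $C_{\pi_*}\epsilon\log\log\frac1\epsilon$ (tight) | $K_\epsilon\log\frac1\epsilon$ | Theorems 2 and 5 |
| CPI$_\downarrow$ | $C_{\pi_*}\epsilon\log\log\frac1\epsilon$ | $K_\epsilon$ | Theorem 3 |
| CPI$_\downarrow$, $\mu=\nu$ | $C_{\pi_*}\epsilon$ | $K_\epsilon$ | Theorem 3 |
| Any mixing scheme | $C_{\pi_*}\epsilon$ | $\Omega(K_\epsilon)$ iterations | Theorem 4 |

**Table 1.** Orders of magnitude, with $K_\epsilon=\min\{1/\epsilon,\sqrt{A/\epsilon}\}$. The discount factor is fixed, and the third column omits concentrability constants.

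## 3. Analysis

Our only coverage assumption concerns the best constant in Scherrer's hierarchy.

**Definition 1.** The constant $C_{\pi_*}$ is the least number such that $d_{\pi_*,\mu}\le C_{\pi_*}\nu$. Throughout, $C$ is a finite upper bound on it. We also set

$$\Delta(\alpha)=\min\{4H^4\alpha,\ 232\,AH^5\alpha^2\}.$$

The first result holds for every run, so the steps may be chosen adaptively.

**Theorem 1.** *Consider $K$ iterations of (2). Let $S_k=\alpha_{k+1}+\dots+\alpha_K$ and $\bar\alpha=\max_{1\le k\le K}\alpha_ke^{-S_k/(8H)}$. For every $\tau\in(0,S_0]$,*

$$\mu(v_*-v_{\pi_K})\le 12\,CH^2\epsilon\ln(2+\tau)+\Delta(\bar\alpha)+He^{-\tau/(2H)}.$$

The three terms come from the greedy error, the stepsize and the initial policy. Only the first involves $C$. For the two explicit schedules we obtain the following bounds.

**Theorem 2 (fixed steps).** *Let $\delta\in(0,1)$, let $\alpha\in(0,1]$ satisfy $\Delta(\alpha)\le\delta$, and put $n=\lceil\frac H\alpha\ln\frac H\delta\rceil$. Every run of CPI($\alpha$) has the following properties.*

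*(i) The iterates $n+1,\dots,2n$ satisfy*

$$\frac1n\sum_{K=n+1}^{2n}\mu(v_*-v_{\pi_K})\le4CH^2\epsilon+2\delta .$$

*(ii) Every iterate $K\ge2n$ satisfies*

$$\mu(v_*-v_{\pi_K})\le12\,CH^2\epsilon\ln\!\big(2+2H\ln\tfrac H\delta\big)+2\delta .$$

The guarantee of the original CPI is $2CH^2\epsilon$ (Scherrer, 2013, Corollary 2). With $\delta=CH^2\epsilon$, part (i) recovers it in expectation, up to a factor 3, for a uniformly drawn iterate. This proves the conjecture for that output rule. It also shows that a step of order $\sqrt{C\epsilon/(AH^3)}$ is small enough.

**Theorem 3 (decreasing steps).** *Let $K\ge1$.*

*(i) CPI$_\downarrow(H)$ satisfies*

$$\mu(v_*-v_{\pi_K})\le12\,CH^2\epsilon\ln\!\big(2+9H\ln(1+K)\big)+2\Delta(9H/K).$$

*(ii) If $\mu=\nu$, then CPI$_\downarrow(CH)$ satisfies*

$$\nu(v_*-v_{\pi_K})\le2CH^2\epsilon+2C\Delta(9CH/K).$$

In part (i) the optimization error is $O(\min\{H^5/K,\ AH^7/K^2\})$, and the schedule requires no knowledge of $A$, $C$ or $\epsilon$. In part (ii), for fixed $\gamma$, it is $O(\min\{C^2/K,\ AC^3/K^2\})$. The first term of this minimum is the rate of Sherman et al. (2025).

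The reason for the quadratic term is as follows. The operator controls the error of $\pi'_k$ on the states visited by $\pi_{k-1}$, whereas the loss depends on the states visited by $\pi_k$. These distributions differ by $O(\alpha)$, which is what the usual analysis pays.

However, a trajectory consults $\pi'_k$ twice only with probability $O(\alpha^2)$. Consulting it once costs only a constant factor in the error, unless it proposes an action to which $\pi_{k-1}$ gave probability less than about $\alpha$. Once proposed, an action keeps a probability of order $\alpha$ for about $1/\alpha$ iterations. Each state therefore sees such a proposal in only a fraction $O(A\alpha)$ of the iterations, and the average cost is $O(A\alpha^2)$.

## 4. Worst-Case Examples

The first family of examples shows that the dependence on $A$, $K$ and $\alpha$ cannot be improved.

**Theorem 4.** *Let $A\ge2$ and $\gamma\in(0,1)$. For each claim there are a finite MDP with $A$ actions, distributions with $C_{\pi_*}=1$, an initial policy, and answers of the operator that satisfy (1) with $\epsilon=0$, such that the claim holds.*

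*(i) Given $K\ge H$, every mixing scheme that makes $K$ calls has loss at least*

$$\frac{\gamma^2H^2}{6}\min\Big\{\frac1K,\frac A{K^2}\Big\}.$$

*(ii) Given $\alpha\in(0,1/2]$ and $K\ge1/\alpha$, the $K$-th iterate of CPI($\alpha$) has loss at least $\frac{\gamma^2H}{32}\min\{\alpha,A\alpha^2\}$.*

Thus, for fixed $\gamma$, the best worst-case optimization error of a mixing scheme is $\Theta(\min\{1/K,A/K^2\})$, and CPI$_\downarrow(H)$ attains it. When $\epsilon>0$, giving $\nu$ full support does not avoid these examples. Mixing $\nu$ with a fraction $t$ of the uniform distribution creates greedy errors of at most $tH$.

The second example shows that the conjecture, read as a statement about the last iterate, is false.

**Theorem 5.** *There is a universal constant $\delta_0>0$ with the following property. Let $\gamma\in[1/2,1)$, $C\ge1$ and $\epsilon>0$ be such that $\delta=CH^2\epsilon\le\delta_0$. There are a finite MDP, distributions with $C_{\pi_*}=C$, and an initial policy of loss zero such that, for every $\alpha\in(0,1/16]$ and every sufficiently large $K$, some run of CPI($\alpha$) has*

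$$\mu(v_*-v_{\pi_K})\ge\frac{\delta}{100}\ln\!\big(H\ln\tfrac1\delta\big).$$

The MDP does not depend on $\alpha$. Together with Theorem 2(ii), this determines the worst-case loss of a late iterate, up to universal constants, for every $\alpha\le\delta/(4H^4)$. It is

$$\Theta\Big(CH^2\epsilon\,\Big[\ln H+\ln\ln\frac1{CH^2\epsilon}\Big]\Big).$$

In the example, policy improvement travels backwards along a chain. Meanwhile the operator spreads its error evenly over the states not yet repaired. When $j$ of them remain, each receives a share $1/j$, so the first state accumulates a harmonic sum.

## 5. Discussion, Summary and Future Work

For a fixed number of actions, steps of order $\sqrt\epsilon$ are small enough for CPI. This reduces its number of iterations, and hence of stored policies, from order $1/\epsilon$ to order $1/\sqrt\epsilon$. The earlier rate is the true one only when $A$ is at least of order $1/\epsilon$.

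No mixing rule does better. The exponential gap that Scherrer (2014) observed between the upper bounds for CPI and for the non-stationary algorithm PSDP$_\infty$, which needs $O(\log\frac1\epsilon)$ iterations, is therefore real.

Several ingredients have precedents:

- Recursion (5) below, with $\lambda=1$ and before Lemma 1 is applied, is due to Scherrer (2014).
- Averaging over iterates is standard in policy optimization (Agarwal et al., 2021).
- The last step of Theorem 4(i) is the usual sparsity argument for Frank–Wolfe methods (Jaggi, 2013).
- Theorem 5 combines a chain with exits, as in the tightness example of Bertsekas and Tsitsiklis (1996), with the harmonic strategy for the cup game of Dietz and Sleator (1987).

To our knowledge, the second-order treatment of the distribution shift (Lemmas 1–3) and the averaging over the parameter $\lambda$ are new.

Some questions remain. The powers of $H$ in $\Delta$ are not matched by Theorem 4, and we do not claim that they are optimal. The MDP of Theorem 5 has order $(H\ln\frac1\delta)^{3/2}$ actions, and we have not proved the same bound with a constant number. Theorem 4 does not cover state-dependent combinations of policies. Finally, we count calls to the greedy operator, not the samples needed to implement it.

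## Appendix A. Proofs for Section 3

Write $v_k,P_k,G_k$ for the objects associated with $\pi_k$. Set

$$\ell_k=v_*-v_k,\qquad e_k=Tv_{k-1}-T_{\pi'_k}v_{k-1}.$$

Both functions take values in $[0,H]$. By (1) and Definition 1,

$$\nu G_{k-1}e_k\le H\epsilon,\qquad \mu G_{\pi_*}\le CH\nu. \tag{3}$$

### The cost of the distribution shift

Call an action $a$ *new* in state $s$ at iteration $k$ if

$$\alpha_k\pi'_k(a|s)>(1-\alpha_k)\pi_{k-1}(a|s).$$

Let $\phi_k(s)$ be the probability that $\pi_k$ takes a new action in $s$.

**Lemma 1.** *We have $G_ke_k\le2G_{k-1}e_k+b_k$, where*

$$b_k=\min\{\alpha_kH^3,\ 3\alpha_k^2H^4+H^2G_k\phi_k\}.$$

*Proof.* Fix an initial state and $t\ge0$. Generate a trajectory $\omega=(s_0,a_0,\dots,s_t)$ of $\pi_k$ by tossing a coin at each step: use $\pi'_k$ with probability $\alpha_k$, and $\pi_{k-1}$ otherwise. Let $U$ be the number of uses of $\pi'_k$. Then

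$$\mathbb E[e_k(s_t)\mathbf 1_{U=0}]\le P_{k-1}^te_k(s_0),\qquad \Pr(U\ge1)\le t\alpha_k,\qquad\Pr(U\ge2)\le\tbinom t2\alpha_k^2 .$$

In particular $P_k^te_k\le P_{k-1}^te_k+Ht\alpha_k$. Since $\sum_tt\gamma^t\le H^2$, this gives the first bound.

For the second, condition on a trajectory $\omega$ that has positive probability and contains no new action. The coins are conditionally independent, with odds

$$o_i=\frac{\alpha_k\pi'_k(a_i|s_i)}{(1-\alpha_k)\pi_{k-1}(a_i|s_i)}\in[0,1].$$

Let $\sigma=\sum_io_i$ and $p_j=\Pr(U=j\mid\omega)$. Then $p_1=p_0\sigma$ and

$$2p_2=p_0\Big(\sigma^2-\sum_io_i^2\Big)\ge p_0(\sigma^2-\sigma).$$

Hence $p_0+2p_2-p_1\ge p_0(1-\sigma)^2\ge0$, and therefore $1\le2p_0+3\Pr(U\ge2\mid\omega)$. It follows that every trajectory satisfies

$$e_k(s_t)\le2\Pr(U=0\mid\omega)\,e_k(s_t)+3H\Pr(U\ge2\mid\omega)+H\,\mathbf 1\{\omega\text{ contains a new action}\}.$$

Taking expectations and using a union bound,

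$$P_k^te_k\le2P_{k-1}^te_k+3H\tbinom t2\alpha_k^2+H\sum_{i<t}P_k^i\phi_k.$$

Multiply by $\gamma^t$ and sum over $t$. The claim follows from $\sum_t\binom t2\gamma^t\le H^3$ and $\sum_t\gamma^t\sum_{i<t}P_k^i=\gamma HG_k$. ∎

**Lemma 2.** *If $1\le i\le j$ and $\alpha_{i+1}+\dots+\alpha_j\le\frac1{2H}$, then*

$$\sum_{k=i}^jG_k\phi_k\le12AH\max_{i\le k\le j}\alpha_k.$$

*Proof.* For $i\le k\le l\le j$ we have

$$\prod_{m=k+1}^l(1-\alpha_m)\ge1-\frac1{2H}=\frac{1+\gamma}2=:\kappa\ge\frac12.$$

Fix $s$ and $a$. Suppose that $a$ is new in $s$ at some iteration in $[i,j]$, and let $l$ be the last one. Then

$$\alpha_l>(1-\alpha_l)\pi_{l-1}(a|s)\ge\frac12\sum_{k=i}^{l-1}\alpha_k\pi'_k(a|s),$$

so $\sum_{k=i}^l\alpha_k\pi'_k(a|s)\le3\alpha_l$. Whenever $a$ is new, $\pi_k(a|s)\le2\alpha_k\pi'_k(a|s)$. Summing over the actions gives

$$\sum_{k=i}^j\phi_k\le6A\max_{i\le k\le j}\alpha_k.$$

Moreover $P_j\ge\kappa P_k$ for all $k\in[i,j]$. Each of these $G_k$ is therefore bounded by the same matrix $\sum_t(\gamma/\kappa)^tP_j^t$. Its row sums equal $\kappa/(\kappa-\gamma)\le2H$. ∎

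**Lemma 3.** *Let $L\ge H$. Let $Q_1,\dots,Q_K$ be matrices with $Q_k\ge(1-\alpha_k)I$ and row sums at most $1-\alpha_k/(2L)$. Put $R_k=Q_K\cdots Q_{k+1}$, with $R_K=I$. If $\alpha_k\le\bar\alpha e^{S_k/(8L)}$ for $1\le k\le K$, then*

$$\sum_{k=1}^K\alpha_kR_kb_k\le\frac LH\,\Delta(\bar\alpha).$$

*Proof.* The matrix $R_k$ is nonnegative, with row sums at most $e^{-S_k/(2L)}$. The interval $[S_k,S_{k-1}]$ has length $\alpha_k\le1$. So, for $c>0$,

$$\sum_k\alpha_ke^{-cS_k/L}\le\int_0^\infty e^{-c(x-1)/L}\,dx\le\frac{e^cL}c .$$

Taking $c=3/8$ and $c=1/4$ gives, respectively,

$$\sum_k\alpha_k^2H^3e^{-S_k/(2L)}\le4\bar\alpha H^3L,\qquad\sum_k3\alpha_k^3H^4e^{-S_k/(2L)}\le16\bar\alpha^2H^4L .$$

The first inequality proves the bound that is linear in $\bar\alpha$.

For the quadratic bound it remains to treat $H^2G_k\phi_k$. Partition the iterations into the blocks $\{k:m\le2HS_k<m+1\}$, for integers $m\ge0$. A nonempty block is an interval $[i,j]$ to which Lemma 2 applies. For $k$ in this interval,

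$$R_i=R_kQ_k\cdots Q_{i+1}\ge\tfrac12R_k,\qquad\alpha_k\le\bar\alpha e^{S_i/(8L)}.$$

Therefore

$$H^2\sum_{k=i}^j\alpha_kR_kG_k\phi_k\le2H^2\bar\alpha e^{S_i/(8L)}R_i\sum_{k=i}^jG_k\phi_k\le24AH^3\bar\alpha^2e^{-S_i/(4L)}.$$

Here $S_i\ge m/(2H)$, and $\sum_{m\ge0}e^{-m/(8HL)}\le9HL$. The total is thus at most $(216A+16)\bar\alpha^2H^4L$. ∎

### Proof of Theorem 1

Let $g_k=Tv_{k-1}-v_{k-1}$. Then $g_k\ge0$, and

$$g_k\ge T_{\pi_*}v_{k-1}-v_{k-1}=(I-\gamma P_{\pi_*})\ell_{k-1}.$$

We also have

$$v_k-v_{k-1}=G_k(T_{\pi_k}v_{k-1}-v_{k-1})=\alpha_kG_k(g_k-e_k).$$

Using $G_kg_k\ge g_k$ and Lemma 1, we obtain

$$\ell_k\le\ell_{k-1}-\alpha_kg_k+\alpha_k(2G_{k-1}e_k+b_k). \tag{4}$$

For any $\lambda\in[1/2,1]$ we have $g_k\ge\lambda g_k\ge\lambda(I-\gamma P_{\pi_*})\ell_{k-1}$. Hence

$$\ell_k\le Q_k\ell_{k-1}+\alpha_k(2G_{k-1}e_k+b_k),\qquad Q_k=(1-\lambda\alpha_k)I+\lambda\alpha_k\gamma P_{\pi_*}. \tag{5}$$

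These matrices satisfy the hypotheses of Lemma 3 with $L=H$. Unrolling (5) down to an index $k_0<K$ gives

$$\mu\ell_K\le2\sum_{k=k_0+1}^K\alpha_k\,\mu R_kG_{k-1}e_k+\Delta(\bar\alpha)+He^{-\lambda S_{k_0}/H}. \tag{6}$$

The run does not depend on $\lambda$, so we may average (6) over $\lambda$ uniform in $[1/2,1]$.

Fix $k$ and let $J=\sum_{i=k+1}^KX_i$, where the $X_i$ are independent Bernoulli variables with means $\lambda\alpha_i$. Expanding the product gives

$$R_k=\sum_{j\ge0}\Pr(J=j)(\gamma P_{\pi_*})^j.$$

The polynomial $\psi_j(\lambda)=\Pr(J\ge j)$ has derivative $\psi_j'=\sum_{i=k+1}^K\alpha_i\Pr(J-X_i=j-1)$. The event $J=j$ implies $J-X_i\in\{j-1,j\}$ for every $i$. Hence

$$S_k\Pr(J=j)\le\psi_j'+\psi_{j+1}'.$$

Since $0\le\psi_j\le1$, the average over $\lambda$ of $\Pr(J=j)$ is at most $\min\{1,4/S_k\}\le6/(2+S_k)$. By (3),

$$\mathbb E_\lambda[\mu R_k]\,G_{k-1}e_k\le\frac6{2+S_k}\,\mu G_{\pi_*}G_{k-1}e_k\le\frac{6\,CH^2\epsilon}{2+S_k}.$$

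Let $k_0$ be the largest index with $S_{k_0}\ge\tau$. Then $S_{k_0}\le\tau+1$, and

$$\sum_{k>k_0}\frac{\alpha_k}{2+S_k}\le\int_0^{S_{k_0}}\frac{dx}{1+x}\le\ln(2+\tau).$$

Substituting in the average of (6) proves the theorem. ∎

### Proof of Theorem 2

Here $\bar\alpha=\alpha$. Part (ii) is Theorem 1 with $\tau=2H\ln(H/\delta)$.

For part (i), use (6) with $\lambda=1$ and $k_0=K-n$. Its last two terms are each at most $\delta$. All the $Q_k$ equal one matrix $Q$, and $\alpha\sum_{i\ge0}Q^i=G_{\pi_*}$. The average of the first term over $K\in\{n+1,\dots,2n\}$ is therefore at most

$$2\mu\Big(\alpha\sum_{i<n}Q^i\Big)\frac1n\sum_{k=1}^{2n}G_{k-1}e_k\le\frac{2CH}n\sum_{k=1}^{2n}\nu G_{k-1}e_k\le4CH^2\epsilon.\qquad∎$$

### Proof of Theorem 3

Extend the formula for the steps by $\alpha_0=1$. For $k\ge1$,

$$\ln\frac{\alpha_{k-1}}{\alpha_k}\le\frac1{k-1+9L}\le\frac{\alpha_k}{8L}.$$

Thus $\alpha_k\le\alpha_Ke^{S_k/(8L)}$ for $0\le k\le K$, and we can take $\bar\alpha=\alpha_K\le9L/K$. The case $k=0$ gives

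$$He^{-S_0/(2L)}\le H\alpha_K^4\le\Delta(\alpha_K).$$

Part (i) now follows from Theorem 1 with $\tau=S_0\le9H\ln(1+K)$.

For part (ii), we have $\ell_{k-1}\le G_{\pi_*}g_k$. With $\mu=\nu$ and $L=CH$, (3) gives $\nu\ell_{k-1}\le L\,\nu g_k$. By (4),

$$\nu\ell_k\le(1-\alpha_k/L)\,\nu\ell_{k-1}+2\alpha_kH\epsilon+\alpha_k\,\nu b_k.$$

Unroll this inequality down to $k=0$. The terms in $\epsilon$ sum to at most $2LH\epsilon$, because $\sum_k\alpha_k\prod_{i>k}(1-\alpha_i/L)\le L$. The terms in $b_k$ sum to at most $C\Delta(\alpha_K)$, by Lemma 3 with $Q_k=(1-\alpha_k/L)I$. The initial term is at most $\Delta(\alpha_K)$. ∎

## Appendix B. Proofs for Section 4

Both constructions have two absorbing states $\top$ and $\bot$. The reward is $0$ in $\bot$ and $1$ everywhere else. The optimal value is $H$ in every state other than $\bot$.

### Proof of Theorem 4

**(i)** Let $M=\lceil(K+1)/(A-1)\rceil$. There are $M$ start states, on which $\mu$ is uniform, and trap states $z_0,\dots,z_K$. The actions are $0,\dots,A-1$.

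Assign to each $k\in\{0,\dots,K\}$ its own pair $(s^k,a^k)$, made of a start state and a nonzero action. This pair leads to $z_k$, and all other actions in start states lead to $\top$. In $z_k$, action $1$ leads to $\bot$ and the other actions stay in $z_k$. Let $\pi_*$ always play $0$, and take $\nu=d_{\pi_*,\mu}$.

Let $\pi'_k$ play $a^k$ in $s^k$, play $1$ in $z_k$, and play $0$ elsewhere. The initial policy is $\pi'_0$, and the $k$-th call returns $\pi'_k$.

We check that this answer has error zero. A mixture $\pi$ of $\pi'_0,\dots,\pi'_{k-1}$ never reaches $z_k$ from $\nu$, and it has $v_\pi(z_k)=H$. In each start state, $\pi'_k$ therefore moves to a state of value $H$. In each trap other than $z_k$, it avoids $\bot$. So $\pi'_k$ is greedy everywhere except in $z_k$, which has measure zero under $d_{\pi,\nu}$.

Now let $\pi=\sum_kw_k\pi'_k$ be the output. The Bellman equation in $z_k$ gives

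$$H-v_\pi(z_k)=\frac{\gamma H^2w_k}{1+\gamma Hw_k}.$$

By the Cauchy–Schwarz inequality and the identity $1+\gamma H=H$,

$$\mu(v_*-v_\pi)=\frac{\gamma^2H^2}M\sum_{k}\frac{w_k^2}{1+\gamma Hw_k}\ge\frac{\gamma^2H^2}{M(K+H)}. \tag{7}$$

The claim follows from $K+H\le2K$ and $M\le1+2K/A\le3\max\{1,K/A\}$.

**(ii)** Use the same construction with one start state and $m=\min\{A-1,\lceil1/\alpha\rceil\}$ traps. Start from $\pi_*$. Return $\pi_*$ for $K-m$ iterations, and then return the $m$ trap policies in turn. These answers have error zero, as above.

At iteration $K$, each trap policy has weight at least $\alpha(1-\alpha)^{1/\alpha}\ge\alpha/4$. The equality in (7) still holds, with the sum taken over the traps. The loss is thus at least $\gamma^2Hm\alpha^2/16$, and $m\ge\frac12\min\{A,1/\alpha\}$. ∎

### Proof of Theorem 5

**Parameters.** Let

$$n=\Big\lfloor\tfrac12\sqrt{H\ln(1/\delta)}\Big\rfloor,\quad N=n^2,\quad\eta=\frac1n,\quad\beta=\frac\delta{33},\quad w_i=\frac\beta{n+i},\quad h_j=\sum_{i=j+1}^Nw_i .$$

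By choosing $\delta_0$ small, we may assume that $n$ exceeds any universal constant. Comparison with an integral gives $\beta\ln n\le h_0\le\beta\ln(n+1)$.

We use the concave function $f(x)=x/(x+\eta)$ and its tangent at a point $u$:

$$f_u(x)=\frac{u^2+\eta x}{(u+\eta)^2},\qquad f_u(x)-f(x)=\frac\eta{x+\eta}\Big(\frac{u-x}{u+\eta}\Big)^2. \tag{8}$$

We set $f_\infty=1$, for which the second identity holds in the limit. Let $\mathcal U=\{i/(3n^3):1\le i\le n^3\}$.

**The MDP.** Besides $\top$ and $\bot$, there are three kinds of states. Unassigned probability goes to $\top$. Actions are duplicated where needed so that all states have the same number.

*Gates* $q_0,\dots,q_{N-1}$. The action *shut* leads to $\bot$ and the action *open* leads to $\top$. If *shut* has probability $x$, the loss in the gate is $\gamma Hx$.

*Locks* $(p_i,p'_i)$ for $1\le i\le N$. The action *keep* leads from $p_i$ to $p'_i$ and from $p'_i$ to $\top$. The action *drop* leads to $\bot$, with probability $\gamma$ from $p_i$ and with probability $1$ from $p'_i$.

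Suppose that a policy $\pi$ plays *keep* with probability $x$ in both states of a lock. Its loss in $p_i$ is then $\gamma^2H(1-x^2)$. The greedy error $e$ of always playing *drop* is $\gamma^2Hx$ in $p_i$ and $\gamma H$ in $p'_i$. Hence

$$(G_\pi e)(p_i)=2\gamma^2Hx. \tag{9}$$

*Chain states* $s_0,\dots,s_{N-1}$, with the convention $s_N=\top$. Put $\rho_j=1/(\gamma^{j+1}H)$. The actions in $s_j$ are the following.

- *next* leads to $s_{j+1}$.
- *exit* leads to $p_i$ with probability $\rho_jw_i/\gamma^2$, for each $i>j$.
- *door* $u$, for $u\in\mathcal U$, leads to $\bot$ with probability $\rho_jh_ju^2/(u+\eta)^2$ and to $q_j$ with probability $\rho_jh_j\eta/(\gamma(u+\eta)^2)$.

These are valid transitions. Since $\gamma\ge1/2$, we have $\gamma^N\ge e^{-2N/H}\ge\sqrt\delta$. The listed probabilities of an exit or a door therefore sum to at most

$$\frac{h_0(1+n)}{\gamma^{N+2}H}\le\frac{4\beta N}{H\sqrt\delta}\le\frac{\sqrt\delta\ln(1/\delta)}{33}\le1.$$

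The optimal policy $\pi_*$ plays *next*, *open* and *keep*. Let $\mu$ be concentrated on $s_0$. Let $\nu$ be $d_{\pi_*,\mu}/C$ plus a mass $1-1/C$ on $\top$, so that $C_{\pi_*}=C$.

The initial policy $\pi_0$ plays *exit*, *shut* and *keep*. It has value $H$ in every state that it reaches from $\nu$. The operator may thus return $\pi_0$ for any number of iterations, and it suffices to produce the claimed loss at one iteration.

**The run.** Let $B$ be the least integer such that $\theta=(1-\alpha)^B\le15/16$. Since $\alpha\le1/16$, we have $\theta\ge(15/16)^2>7/8$.

At time $k$, call an index $j\in\{0,\dots,N\}$ *released* if $k\ge(N-j)B$, and put

$$x_j=(1-\alpha)^{\max\{0,\,k-(N-j)B\}}.$$

For $0\le k<NB$, the operator answers the call made at $\pi_k$ as follows.

- In states with an unreleased index, it agrees with $\pi_0$.
- In released gates it plays *open*, and in released locks it plays *drop*.
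- In a released chain state $s_j$, it plays *exit* if $x_j>1/3$. Otherwise it plays the smallest door $u\ge x_j$.

By induction, $\pi_k$ plays *shut* and *keep* with probability $x_j$ in the states of index $j$. It never plays *next*.

**Action losses.** Fix $k<NB$. The released indices are $F,\dots,N$ for some $F\ge1$. We have $x_j=1$ for $j<F$, $x_j\le\theta^{j-F}$ for $j\ge F$, and $x_{j+1}\ge\theta x_j$ for all $j<N$. Define

$$y_j=\gamma^j\big(H-v_{\pi_k}(s_j)\big),\qquad D_j=\sum_{i>j}w_ix_i^2 .$$

The *scaled loss* of an action in $s_j$ is $\gamma^j$ times the loss of taking it and then following $\pi_k$. By construction, it equals

$$y_{j+1}\ \text{ for next},\qquad h_j-D_j\ \text{ for exit},\qquad h_jf_u(x_j)\ \text{ for door }u .$$

We claim that

$$y_j\ge h_jf(x_j/\theta)-D_j\qquad(0\le j\le N). \tag{10}$$

Both sides vanish for $j=N$. For $j<N$, write $x=x_j$ and regard *exit* as door $\infty$. Then $y_j\ge h_j\mathbb E[f_u(x)]-D_j$, where $u\sim\pi_k(\cdot|s_j)$.

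Let $u_0=2x+\eta$, and let $x'\ge x$ be the first term of the sequence $1,1-\alpha,(1-\alpha)^2,\dots$ that is smaller than $u_0$. The operator always chooses a door at least as large as the current value of $x_j$. So when $x_j$ first took the value $x'$, all the probability in $s_j$ was on doors $u\ge u_0$. These doors still have probability at least $x/x'\ge x/u_0$.

For such doors, $(u-x)/(u+\eta)\ge1/2$. By (8),

$$\mathbb E[f_u(x)]-f(x)\ge\frac{\eta x}{(x+\eta)(8x+4\eta)}\ge\frac{\eta x}{(x+\eta)(8x+7\eta)}=f(8x/7)-f(x).$$

Since $x/\theta\le8x/7$, this proves (10).

**The answers satisfy (1).** Let $e$ be the greedy error of the answer to the call made at $\pi_k$. We have

$$d_{\pi_k,\nu}\,e=\frac1{CH^2}\sum_{j<N}\gamma^j(G_{\pi_k}e)(s_j).$$

We must therefore show that the sum is at most $\delta=33\beta$. We split it according to where the error is made.

*Gates.* Released gates have no error, and unreleased gates are not reached.

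*Locks.* Unreleased locks have no error. By (9), a released lock $i$ contributes at most $2w_ix_i$ through each of the $i$ states $s_0,\dots,s_{i-1}$. The locks thus contribute at most

$$2\beta\sum_{i\ge F}\theta^{i-F}\le32\beta.$$

*Chain states.* Since *next* is never played, $s_j$ contributes exactly $\gamma^je(s_j)$.

Suppose first that $j\le F-2$. Then $\pi_k$ plays *exit* in $s_{j+1}$ and $x_{j+1}=1$, so $y_{j+1}=h_j-D_j$. Also $f_u(1)\ge1$ for all $u\in\mathcal U$, because $2u+\eta\le1$. Thus *exit* is greedy in $s_j$ and there is no error.

Now suppose that $j\ge F-1$. By (8), (10) and $x_{j+1}\ge\theta x_j$, every action in $s_j$ has scaled loss at least $h_{j+1}f(x_j)-D_j$. If $u_j\in\mathcal U\cup\{\infty\}$ is the chosen action, it follows that

$$\gamma^je(s_j)\le w_{j+1}f(x_j)+D_j+h_0\big(f_{u_j}(x_j)-f(x_j)\big).$$

We sum each of the three terms over $j\ge F-1$.

- Since $w_{j+1}\le\beta/n$ and $f(x)\le\min\{1,nx\}$, the first sum is $O(\beta\ln n/n)$.
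- The second sum is at most $\frac\beta n\sum_{i\ge0}(i+1)\theta^i\le256\beta/n$.
- At most 19 of these indices have $x_j>1/3$, and for each of them the gap in (8) is at most $3/n$. For the others, $|u_j-x_j|\le n^{-3}$, so the gap is at most $n^{-4}$. The third sum is thus at most $h_0(57/n+n^{-2})$.

The chain states contribute $O(\beta\ln n/n)$ in total, with a universal constant. This is at most $\beta$ for large $n$, so every answer satisfies (1).

**The final loss.** At time $k=NB$, the policy still plays *exit* in $s_0$, and $x_i=\theta^i$ for all $i$. Its loss is

$$h_0-\sum_{i=1}^Nw_i\theta^{2i}\ge\frac\delta{33}\Big(\ln n-\frac{16}n\Big).$$

Since $\ln n\ge\frac12\ln(H\ln\frac1\delta)-\ln4$, this is at least $\frac\delta{100}\ln(H\ln\frac1\delta)$ when $\delta_0$ is small enough. ∎

## References

- Agarwal, A., Kakade, S., Lee, J. and Mahajan, G. (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR* 22.
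- Agarwal, N., Bullins, B. and Singh, K. (2023). Variance-reduced conservative policy iteration. *ALT*. arXiv:2212.06283.
- Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Bhandari, J. and Russo, D. (2021). On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*. arXiv:2007.11120.
- Dietz, P. and Sleator, D. (1987). Two algorithms for maintaining order in a list. *STOC*.
- Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Scherrer, B. (2013). On the performance bounds of some policy search dynamic programming algorithms. arXiv:1306.0539.
- Scherrer, B. (2014). Approximate policy iteration schemes: a comparison. *ICML*. arXiv:1405.2878.
- Scherrer, B. and Geist, M. (2014). Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*.
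- Sherman, U., Koren, T. and Mansour, Y. (2025). Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406.
- Yuan, R., Du, S., Gower, R., Lazaric, A. and Xiao, L. (2023). Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*.
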